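\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newcommand{\DEF}{\sl}
\newcommand{\TREE}{\mathrm{P}_{\mathrm{tree}}}
\newcommand{\PERM}{\mathrm{P}_{\mathrm{perm}}}
\newcommand{\PAR}{\mathrm{P}_{\mathrm{parity}}}
\newcommand{\xc}{\mathop{\mathrm{xc}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{Extended formulations, variance, and communication:\\ tight trade-offs for spanning trees and permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An extended formulation describes a polytope as a linear image of a polyhedron, ideally one with few facets. Faenza, Fiorini, Grappe and Tiwary [{\em Math. Program.}, 153:75--94 (2015)] showed that extended formulations correspond to randomized protocols computing the slack matrix in expectation, and proposed to measure the randomness of such a protocol by its normalized variance. In this paper, we ask how much variance is needed to keep the communication low. For the standard slack matrices of two classical polytopes and for every $\sigma\geqslant 0$, we determine up to a constant factor the least complexity of a protocol of normalized variance at most $\sigma^2$. It is $\Theta(\log n+n\log(2+\sigma^2)/(1+\sigma^2))$ for the spanning tree polytope of the complete graph, and $\Theta(\log n+\min\{n,\sqrt n/\sigma,\sqrt n/\sigma^2\})$ for the permutahedron. Thus protocols of complexity $O(\log n)$, which yield formulations of polynomial size, need variance of order exactly $n$ in the first case and exactly $\sqrt n/\log n$ in the second. For the parity polytope, in contrast, any fixed positive variance allows logarithmic complexity, while variance zero forces linear complexity.
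\end{abstract}

\section{Introduction}

Many polytopes of combinatorial optimization have exponentially many facets, and yet are projections of polyhedra with few facets. A polyhedron that projects linearly onto a polytope $P$ is an {\DEF extension} of $P$, and its number of facets is its {\DEF size}. The smallest possible size is the {\DEF extension complexity} $\xc(P)$. Three standard examples with extensions of polynomial size are the parity polytope~\cite{Yannakakis}, the spanning tree polytope~\cite{Martin} and the permutahedron~\cite{Goemans}.

Yannakakis~\cite{Yannakakis} observed that a deterministic communication protocol for the slack matrix of $P$ yields an extension of $P$. Faenza, Fiorini, Grappe and Tiwary~\cite{FFGT} completed the picture by allowing {\em randomized} protocols, whose output is nonnegative and correct {\em in expectation}. They proved that the least complexity of such a protocol is $\lceil\lg\xc(P)\rceil$.\footnote{We write $\lg$ for the logarithm in base $2$.}

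They also showed that randomness can be indispensable. The {\DEF normalized variance} $\sigma^2$ of a protocol is the largest variance of the ratio between its output and the correct value. For the spanning tree polytope of the complete graph $K^n$, they proved that the complexity is $\Omega(n(1-\sigma^2))$, and they expressed Martin's formulation as a protocol of complexity $O(\lg n)$ with $\sigma^2=n-2$.

This suggests a question that, to our knowledge, has not been studied: {\em at what rate can variance be exchanged for communication?} In particular, how much variance does it take to reach logarithmic complexity, and hence polynomial size?

\paragraph{Our contribution} Let $c_\sigma(P)$ be the least complexity of a protocol that computes the slack matrix of $P$ in expectation with normalized variance at most $\sigma^2$. The inequalities of $P$ are taken in their usual integral form (see Section~\ref{sec:polytopes}). We prove the following, with constants independent of $n$ and $\sigma$.

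\begin{itemize}
\item For the spanning tree polytope of $K^n$ (Theorem~\ref{thm:tree}),
$$
c_\sigma=\Theta\Big(\lg n+\frac{n\lg(2+\sigma^2)}{1+\sigma^2}\Big).
$$
Hence complexity $O(\lg n)$ requires $\sigma^2=\Omega(n)$. The protocol behind Martin's formulation has the least possible variance among all such protocols, up to a constant factor.

\item For the permutahedron of order $n$ (Theorem~\ref{thm:perm}),
$$
c_\sigma=\Theta\Big(\lg n+\min\Big\{n,\frac{\sqrt n}{\sigma},\frac{\sqrt n}{\sigma^2}\Big\}\Big).
$$
Hence the complexity is of order $n$ at variance $0$ and of order $\sqrt n$ at variance $1$. It becomes logarithmic at variance of order $\sqrt n/\lg n$.

\item For the parity polytope, $c_0=\Theta(n)$, but $c_\sigma=O(\lg n)$ for every fixed $\sigma>0$ (Corollary~\ref{cor:parity}). So needing randomness and needing large variance are different properties.
\end{itemize}

Let us explain why new arguments are required. The lower bound of~\cite{FFGT} embeds set disjointness in the zero pattern of the slack matrix, repeats the protocol, and invokes the linear lower bound for disjointness~\cite{KS,Razborov}. With the Cauchy--Schwarz inequality in place of Chebyshev's, the same proof gives $\Omega(n/(1+\sigma^2))$ for spanning trees. It cannot give more, because $n$ bits suffice to compute the slack exactly. We obtain the missing logarithm from a lower bound for detecting, with small probability, an edge of Bob's matching inside Alice's vertex set (Theorem~\ref{thm:detect}).

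For the permutahedron, the zero pattern is of no help: deciding whether a slack vanishes is an equality test, which is easy for randomized protocols. We use instead a criterion that looks at the values of the entries (Theorem~\ref{thm:estimate}). Here the harder part is the upper bound. Hashing is a natural tool, but its rare errors must neither bias the output nor make it negative. We arrange the protocol so that errors affect only the variance (Section~\ref{sec:permprotocol}).

We close this introduction with some related work. Protocols in expectation have since been used to build extensions for spanning trees in minor-closed classes~\cite{AFHJW}, and Szusterman~\cite{Szusterman} recovered Goemans' extension of the permutahedron in this way. Pelleriti and Pokutta~\cite{PP} recently proved that the spanning tree polytope has nearly cubic extension complexity. These results concern size alone. For the perfect matching polytope, also considered in~\cite{FFGT}, Rothvoss' theorem~\cite{Rothvoss} gives $c_\sigma=\Theta(n)$ for all $\sigma$. Disjointness with small advantage was studied by Braverman and Moitra~\cite{BM}. Gopalan {\em et al.}~\cite{GMRSW} study variance reduction for a different task, the estimation of an average up to an additive error.

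\section{Preliminary definitions and results}

\subsection{Protocols and their variance}

We use the model of~\cite{FFGT}. Let $S$ be a nonnegative matrix. Alice receives a row index $x$ and Bob a column index $y$. A {\DEF protocol} is a rooted binary tree in which every node belongs to one player. At an internal node, its owner chooses a child at random, with probabilities depending on his or her input, or stops with output $0$. At a leaf, its owner outputs a nonnegative number depending on his or her input. All random choices are private. The {\DEF complexity} is the height of the tree.

The protocol {\DEF computes $S$ in expectation} if its output $\xi$ satisfies $\E\,\xi=S(x,y)$ on every input. Its {\DEF normalized variance} is the maximum of $\mathrm{Var}(\xi)/S(x,y)^2$ over the nonzero entries. We write $c_\sigma(S)$ for the least complexity achievable with normalized variance at most $\sigma^2$. We shall use three simple facts.

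\begin{itemize}
\item[(F1)] The probability of reaching a node $\nu$ is a product $a_\nu(x)b_\nu(y)$, whose factors collect the transition probabilities of Alice and of Bob. In particular, independent random inputs remain independent given the leaf reached.
\item[(F2)] By~\cite{FFGT}, a protocol computing the slack matrix of $P$ in expectation has complexity at least $\lg\xc(P)\geqslant\lg\dim P$.
\item[(F3)] If $S(x,y)=0$, the output is always $0$. If $S(x,y)>0$, the Cauchy--Schwarz inequality gives $\Prob[\xi\neq0]\geqslant(\E\,\xi)^2/\E\,\xi^2\geqslant1/(1+\sigma^2)$.
\end{itemize}

In lower bounds we assume that every execution ends at a leaf. This at most doubles the complexity. Throughout, implied constants are absolute, and we may assume that $n$ is large. Relative entropy and mutual information use natural logarithms. Pinsker's inequality then says that a bit of mean $p$ has relative entropy at least $2(p-1/2)^2$ with respect to a uniform bit.

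\subsection{Three polytopes}
\label{sec:polytopes}

Inequalities that bound a single variable are handled deterministically with $O(\lg n)$ bits, since Alice can name the inequality. We therefore describe only the other rows of the slack matrices. Let $n\geqslant4$.

The {\DEF parity polytope} $\PAR(n)$ is the convex hull of the characteristic vectors of the even subsets $Y\subseteq[n]$. It has one row for each odd subset $U$~\cite{Jeroslow}, and
$$
S(U,Y)=|U\triangle Y|-1.
$$

The {\DEF spanning tree polytope} $\TREE(n)$ is the convex hull of the characteristic vectors of the spanning trees $T$ of $K^n$. It has one row for each vertex set $U$ with $2\leqslant|U|\leqslant n-1$~\cite{Edmonds}. The slack is the number of components of $T[U]$ minus one. If $T$ is rooted at any $r\in U$, then
\begin{equation}\label{eq:treeslack}
S(U,T)=|\{v\in U-r:\text{ the parent of $v$ is not in }U\}|.
\end{equation}

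The {\DEF permutahedron} $\PERM(n)$ is the convex hull of the vectors $(\pi(1),\ldots,\pi(n))$, where $\pi$ is a permutation of $[n]$. It has one row for each nonempty proper subset $U\subseteq[n]$~\cite{Rado}, and
$$
S(U,\pi)=\sum_{i\in U}\pi(i)-\binom{|U|+1}{2}.
$$

In all three cases Alice can send $U$, so $c_0=O(n)$.

\section{Protocols of small variance}

In this section we prove the upper bounds, in increasing order of difficulty.

\subsection{The parity polytope}

Alice has an odd set $U$ and Bob an even set $Y$. They first find an element of $U\triangle Y$ by binary search on parities, as in the game of Karchmer and Wigderson~\cite{KW}, and delete it from the ground set. The slack $s$ is now the size of the symmetric difference.

They estimate $s$ with the sketch of Alon, Matias and Szegedy~\cite{AMS}. Alice picks $4$-wise independent uniform signs $\varepsilon_1,\ldots,\varepsilon_n$ from a sample space of polynomial size. She sends her choice together with $\sum_{i\in U}\varepsilon_i$. Bob outputs $(\sum_{i\in U}\varepsilon_i-\sum_{i\in Y}\varepsilon_i)^2$. This number is nonnegative, with mean $s$ and variance $2s(s-1)$. Averaging $\lceil2/\sigma^2\rceil$ independent copies, we get the following.

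\begin{proposition}\label{prop:parity}
For every $\sigma>0$, we have $c_\sigma(\PAR(n))=O((1+\sigma^{-2})\lg n)$.
\end{proposition}

\subsection{The spanning tree polytope}
\label{sec:treeprotocol}

Let $b:=\min\{n,\lfloor1+\sigma^2\rfloor\}$, and fix a partition of the vertices into $b$ blocks of size at most $k:=\lceil n/b\rceil$. Alice sends a root $r\in U$, the name of a uniformly random block $W$, and the set $U\cap W$. Bob roots his tree at $r$ and sends the {\em multiset} of the parents of the vertices in $(U\cap W)-r$. He does not say which parent belongs to which vertex. Alice counts the members of this multiset that lie outside $U$, and outputs $b$ times this count.

Let $s_W$ be the count for block $W$. By~\eqref{eq:treeslack}, the mean output is $\sum_Ws_W=S(U,T)$. The second moment is $b\sum_Ws_W^2\leqslant b\,S(U,T)^2$, so the normalized variance is at most $b-1\leqslant\sigma^2$. Bob has at most $\binom{n+k}{k}\leqslant(\mathrm e(b+1))^k$ possible messages. This proves the next bound.

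\begin{proposition}\label{prop:tree}
For every $\sigma\geqslant0$, we have $c_\sigma(\TREE(n))=O\big(\lg n+n\lg(2+\sigma^2)/(1+\sigma^2)\big)$.
\end{proposition}

\subsection{The permutahedron}
\label{sec:permprotocol}

Fix an integer $k$ with $\lg n\leqslant k\leqslant n$, and let $\Delta:=\max\{k,\sqrt n\}$. We describe a protocol of complexity $O(k)$ and normalized variance $O(n/(k\Delta))$. At first the players are allowed a shared random string $\omega$. We remove it at the end.

Alice begins by sending $|U|$. Bob sets $U^*:=\{i:\pi(i)\leqslant|U|\}$ and gives element $i$ the {\DEF weight} $w_i:=|\pi(i)-|U|-1/2|$. Let $Z:=U\triangle U^*$. Since $|U|=|U^*|$, the slack is
$$
s=w(Z):=\sum_{i\in Z}w_i.
$$
Neither player knows $Z$. However, for any set known to both, one bit from Alice tells Bob the parity of its intersection with $Z$.

The weights belong to $\{1/2,3/2,\ldots\}$, are at most $n$, and take each value at most twice. Hence
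\begin{equation}\label{eq:weights}
|Z|\leqslant2\sqrt s\qquad\text{and}\qquad\sum_{i\in Z}w_i^2\leqslant s^2\,\frac{n}{\max\{s,n\}}.
\end{equation}
Define the {\DEF length} of $i$ as $\ell_i:=2\lg(2+w_i/\Delta)$, and note that $\ell_i\leqslant2k$. By convexity,
$$
\sum_{i\in[n]}2^{-\ell_i}\leqslant2\int_0^\infty(2+x/\Delta)^{-2}\,dx=\Delta.
$$
Let $u:=\sqrt s/\Delta$ and $\theta:=\ell(Z)/\Delta$. From $\ell_i=O(1+\sqrt{w_i/\Delta})$, the Cauchy--Schwarz inequality and~\eqref{eq:weights}, we get
\begin{equation}\label{eq:theta}
\theta=O(u+u^{3/2}).
\end{equation}

We need a subroutine $\mathrm{Decode}(W,b,g)$, which is random hashing in the manner of Slepian and Wolf~\cite{SW}. Here $W$ is a set known to both players that is {\DEF $\rho$-random}, meaning that it contains each element independently with probability $\rho$. Bob learns the parities of $Z\cap W$ on $\lceil b+2\rho\Delta+g\rceil$ shared uniformly random sets. He looks for a set $Z'\subseteq W$ with $\ell(Z')\leqslant b$ that has these parities, takes the first one, and announces whether he found any. If he did, the subroutine {\DEF succeeds}. It {\DEF errs} if it succeeds with $Z'\neq Z\cap W$.

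The subroutine always succeeds when $\ell(Z\cap W)\leqslant b$. The expected number of subsets of $W$ of length at most $b$ is at most
$$
2^b\prod_{i\in[n]}(1+\rho2^{-\ell_i})\leqslant2^{b+2\rho\Delta}.
$$
Therefore it errs with probability at most $2^{-g}$.

Let $j_1:=\lceil\lg(\Delta/k)\rceil$, $R:=\lceil4\lg k\rceil$ and $d:=\lceil5\lg n\rceil$. Note that $j_1+R\leqslant d$. The protocol has four steps. The third one uses nested subsampling, an idea familiar from data streams~\cite{FIS}.

\begin{enumerate}
\item {\em Choosing a sampling rate.} For $r=0,\ldots,R$, the players run $\mathrm{Decode}(W,k2^{-r/4},5\lg k)$ on a fresh shared $2^{-j_1-r}$-random set $W$. They put $j_0:=j_1+r$ for the first successful $r$, and $j_0:=j_1+R$ if there is none.

\item {\em Decoding a sample.} The shared string gives each $i\in[n]$ an independent uniform label $\varphi(i)\in\{0,1\}^d$. Alice {\em privately} picks a uniform $\gamma\in\{0,1\}^d$ and sends it. Let $W_j$ be the set of elements whose label agrees with $\gamma$ in the first $j$ bits. The players put $J:=j_0$ and run $\mathrm{Decode}(W_{j_0},6k,16\lg n)$. If it succeeds, Bob keeps $Z'$ and they go to Step~4.

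\item {\em Shrinking the sample.} The players repeat the following trial $C\lceil\lg n\rceil$ times, for a large constant $C$. They color $W_J$ with five colors uniformly at random, using shared bits. Bob learns the parity of $Z$ on each of the first four color classes. If all four are odd and $J<d$, he says so, and $J$ increases by one. After the last trial, Bob learns $\lceil20\lg n\rceil$ random parities of $Z\cap W_J$. He takes for $Z'$ the first subset of $W_J$ of size at most $3$ with these parities, or $\varnothing$ if there is none.

\item {\em Checking one element.} Bob privately picks $i\in[n]$ with probability
$$
q_i:=\Big(1-\frac1n\Big)\frac{w_i\one[i\in Z']}{w(Z')}+\frac1{n^2},
$$
or with probability $q_i:=1/n$ if $Z'=\varnothing$. He asks Alice whether $i\in U$. He outputs $\xi:=2^Jw_i/q_i$ if $i\in Z\cap W_J$, and $\xi:=0$ otherwise.
\end{enumerate}

Round $r$ of Step~1 takes $O(k2^{-r/4}+\lg k)$ bits. Step~2 takes $O(k)$ bits and the remaining steps take $O(\lg n)$. So the complexity is $O(k)$. From now on, $J$ denotes the final value of this variable.

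\begin{lemma}\label{lem:unbiased}
For every fixed shared string $\omega$, the expected output is $s$.
\end{lemma}
\begin{proof}
Fix $\omega$ and the input. This fixes $j_0$. If Steps~2 and~3 end with $J=j$, they have used only the first $j$ bits of $\gamma$. Let $j(i)$ be the value of $J$ obtained when $\gamma=\varphi(i)$. It follows that $i\in W_J$ if and only if $\gamma$ agrees with $\varphi(i)$ in the first $j(i)$ bits, and that $J=j(i)$ in this case. Hence, for every function $F$,
\begin{equation}\label{eq:tilt}
\E\big[2^J\one[i\in W_J]\,F(j_0,J)\mid\omega\big]=F(j_0,j(i)).
\end{equation}
Given Steps 1--3, the expected output is $2^Jw(Z\cap W_J)$, whether or not $Z'$ is correct. Now apply~\eqref{eq:tilt} with $F=1$.
\end{proof}

Let $\Prob_i$ and $\E_i$ refer to the experiment in which $\omega$ is random and $\gamma$ is set to $\varphi(i)$. In this experiment, the elements other than $i$ still fall in $W_j$ with probability $2^{-j}$, independently of each other and of Step~1.

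\begin{lemma}\label{lem:rates}
Both $\E[2^{j_0}]-1$ and $\E_i[2^J\one[J>j_0]]$, for $i\in Z$, are $O(\max\{s,n\}/(k\Delta))$.
\end{lemma}
\begin{proof}
The rounds of Step~1 are independent. By Markov's inequality,
\begin{equation}\label{eq:round}
\Prob[\text{round $r$ does not succeed}]\leqslant\frac{2^{-j_1-r}\ell(Z)}{k2^{-r/4}}\leqslant\theta\,2^{-3r/4}.
\end{equation}
Let $r^*$ be the least integer $r\geqslant0$ for which the right-hand side is at most $1/4$. Then $\Prob[j_0\geqslant j_1+r^*+y]\leqslant4^{-y}$ for all integers $y\geqslant0$. With~\eqref{eq:theta}, this gives
$$
\E[2^{j_0}]=O(2^{j_1+r^*})=O\Big(\frac\Delta k(1+\theta^{4/3})\Big)=O\Big(\frac\Delta k(1+u^2)\Big)=O\Big(\frac{\Delta^2+s}{k\Delta}\Big).
$$
This proves the first bound when $\Delta=\sqrt n$. Suppose that $\Delta=k$, so that $j_1=0$. If $\theta\leqslant1$, round $0$ always succeeds and $\E[2^{j_0}]-1=0$. If $\theta>1$, then $\Delta^2=O(s)$ by~\eqref{eq:theta}, and the first bound follows again.

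We turn to the second bound. If $J>j_0$ and $J>j$, then $W_j\supseteq W_{J-1}$ contains four elements of $Z$, three of which differ from $i$. Thus $\Prob_i[J>j_0,\,J>j]\leqslant(|Z|2^{-j})^3$ for all $j\geqslant 0$. Summing over $j$, we get $\E_i[4^J\one[J>j_0]]=O(|Z|^2)=O(s)$. By the Cauchy--Schwarz inequality,
$$
\E_i[2^J\one[J>j_0]]=O(\sqrt{s\eta}),\qquad\text{where }\eta:=\Prob_i[\text{Step 2 does not succeed}].
$$
If $s\geqslant(k\Delta)^2$, then $\sqrt s\leqslant s/(k\Delta)$ and we are done. So assume that $s<(k\Delta)^2$, that is, $u<k$. Since $\Delta\leqslant k\sqrt n$, we have $\max\{s,n\}/(k\Delta)\geqslant\sqrt s/k^2$. It therefore suffices to show that $\eta=O(k^{-4})$.

Let $Z_0$ consist of the elements of $Z$ of weight at most $k^7\Delta$. Each has length $O(\lg k)$. We have $|Z\setminus Z_0|\leqslant\Delta/k^5$ and $2^{-j_0}\leqslant k/\Delta$. So $W_{j_0}$ contains an element of $Z\setminus Z_0$ other than $i$ with probability at most $k^{-4}$.

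Call $j$ {\DEF crowded} if $2^{-j}\ell(Z_0)>2k$. Suppose that $j_1+r$ is crowded. By Chernoff's bound, the set $W$ of round $r$ satisfies $\ell(Z_0\cap W)>k$, except with probability $\exp(-\Omega(k/\lg k))$. The round can then succeed only by erring. Hence it succeeds with probability $O(k^{-5})$. Moreover $\theta=O(k^{3/2})$, so by~\eqref{eq:round} the last three rounds are all unsuccessful with probability $O(k^{-9/2})$. Altogether, $j_0$ is crowded with probability $O(k^{-4})$.

Finally, suppose that $j_0$ is not crowded. By Chernoff's bound again, $\ell((Z_0-i)\cap W_{j_0})\leqslant4k$, except with probability $\exp(-\Omega(k/\lg k))$. Outside all these exceptional events we have $\ell(Z\cap W_{j_0})\leqslant4k+\ell_i\leqslant6k$, and Step~2 succeeds.
\end{proof}

\begin{lemma}\label{lem:second}
If $s>0$, then $\E\,\xi^2\leqslant s^2\big(1+O(n/(k\Delta))\big)$.
\end{lemma}
\begin{proof}
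First, $Z'=Z\cap W_J$ except with probability $O(n^{-16})$. Indeed, Step~2 errs with probability at most $n^{-16}$, and $W_d$ has four or more elements with probability at most $n^42^{-4d}\leqslant n^{-16}$. In Step~3, as long as $J<d$ and $|Z\cap W_J|\geqslant4$, each trial increases $J$ with probability at least $5^{-4}$. This is because four elements of $Z\cap W_J$ can be colored so as to make all four parities odd, whatever the other colors are. For large $C$, this situation survives all trials with probability at most $n^{-16}$. Lastly, some wrong set of size at most $3$ matches the final parities with probability at most $n^{-17}$.

Given Steps 1--3, the second moment of the output is $4^J\sum_{i\in Z\cap W_J}w_i^2/q_i$. This never exceeds $4^dn^5=O(n^{15})$, so the event $Z'\neq Z\cap W_J$ contributes $O(1/n)$. When $Z'=Z\cap W_J$, it is at most $(1+2/n)\,4^Jw(Z\cap W_J)^2$. In this case either $J=j_0$ or $|Z\cap W_J|\leqslant3$, and therefore
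$$
4^Jw(Z\cap W_J)^2\leqslant4^{j_0}w(Z\cap W_{j_0})^2+3\cdot4^J\one[J>j_0]\sum_{i\in Z\cap W_J}w_i^2.
$$
Given $j_0$, the set $W_{j_0}$ is $2^{-j_0}$-random. Using this for the first term and~\eqref{eq:tilt} for the second, we find that the right-hand side has expectation
$$
s^2+\sum_{i\in Z}w_i^2\Big(\E[2^{j_0}]-1+3\,\E_i[2^J\one[J>j_0]]\Big).
$$
By Lemma~\ref{lem:rates} and~\eqref{eq:weights}, this is $s^2(1+O(n/(k\Delta)))$. The remaining terms are absorbed because $s\geqslant1$ and $n/(k\Delta)\geqslant1/n$.
\end{proof}

It remains to remove the shared string, which we do as in Newman's theorem~\cite{Newman}. There are at most $2^nn!$ inputs. For each input with $s>0$, the quantity $\E[\xi^2\mid\omega]/s^2$ lies between $0$ and $O(n^{15})$. By Hoeffding's inequality and a union bound, there is a list of $n^{O(1)}$ strings on which the average of each of these quantities is within $1/n$ of its mean. Alice picks a string from the list uniformly and sends its index. By Lemma~\ref{lem:unbiased}, the expected output is still {\em exactly} $s$.

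We thus have a protocol with private randomness, complexity $O(k)$, and normalized variance $O(n/(k\Delta))=O(\min\{\sqrt n/k,\,n/k^2\})$. Given $\sigma>0$, take for $k$ a large constant times $\lg n+\min\{\sqrt n/\sigma,\sqrt n/\sigma^2\}$, rounded up. If this exceeds $n$, or if $\sigma=0$, Alice sends $U$ instead. With the convention $1/0=\infty$, we have proved the following.

\begin{proposition}\label{prop:perm}
For every $\sigma\geqslant0$, we have $c_\sigma(\PERM(n))=O\big(\lg n+\min\{n,\sqrt n/\sigma,\sqrt n/\sigma^2\}\big)$.
\end{proposition}

\section{When little communication forces large variance}

We now show that Propositions~\ref{prop:tree} and~\ref{prop:perm} are optimal. In each case we first bound the complexity of a simple communication problem, and then find this problem inside the slack matrix.

\subsection{Detecting an induced edge}
\label{sec:detect}

Let $L$ and $R$ be disjoint sets of size $m$. Alice has a set $X\subseteq L\cup R$ and Bob has a matching $M$ between $L$ and $R$. A {\DEF $p$-detector}, for $0<p\leqslant1$, is a protocol whose leaves are marked as accepting or rejecting, with two properties. It never accepts if $X$ contains no edge of $M$. It accepts with probability at least $p$ if $X$ contains exactly one edge of $M$.

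\begin{theorem}\label{thm:detect}
Every $p$-detector has complexity $\Omega(mp\lg(2/p))$.
\end{theorem}

The idea is that Alice must reveal both ends of the edge before the detector can accept. With $c$ bits she reveals only $O(c)$ vertices, so she rarely reveals both vertices of a given pair. Bob must therefore steer her towards his edges, and this costs him about $\lg(m/c)$ bits per edge.

Fix a $p$-detector, of complexity $c\geqslant1$. We use it in the following {\DEF thinned} protocol, whose input is a set $X$ and an arbitrary edge set $F\subseteq L\times R$. Alice privately picks a uniformly random subset $X'\subseteq X$. Bob takes for $M$ the set of {\DEF isolated} edges of $F$, those that meet no other edge. They run the detector on $(X',M)$. We write $\Prob_{X,F}$ and $\E_{X,F}$ for this experiment, and $\tau$ for the leaf reached. By (F1), a node $\nu$ is reached with probability
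$$
\Prob_{X,F}(\nu)=f_\nu(X)\,b_\nu(M),\qquad\text{where }f_\nu(X):=2^{-|X|}\sum_{X'\subseteq X}a_\nu(X').
$$
For $v\in X$ we have $f_\nu(X-v)\leqslant2f_\nu(X)$. If $\nu$ is reached with positive probability, then
$$
\rho_v(\nu):=\Prob_{X,F}[v\in X'\mid\nu\text{ is reached}]=1-\frac{f_\nu(X-v)}{2f_\nu(X)}.
$$
Say that $v\in X$ is {\DEF heavy} at $\nu$ (for $X$) if $f_\nu(X-v)\leqslant f_\nu(X)/2$. At a reachable node this means that $\rho_v(\nu)\geqslant3/4$. The notion does not depend on $F$, and no vertex is heavy at the root. Let $t_v$ be the first time in the execution at which $v$ is heavy, or $\infty$ if there is none. Let $H:=\{v\in X:t_v<\infty\}$.

The first part of the next proof is the entropy argument for Chang's inequality~\cite{IMR}.

\begin{lemma}\label{lem:heavy}
For every input $(X,F)$, we have $\E_{X,F}|H|^2\leqslant(64c)^2$.
\end{lemma}
\begin{proof}
We omit the subscripts. Let $D:=\sum_{v\in X}(\rho_v(\tau)-1/2)^2$. Given $\tau$, the law of $X'$ has density at most $1/\Prob(\tau)$ with respect to the uniform law. By superadditivity of relative entropy and Pinsker's inequality, $2D\leqslant\ln(1/\Prob(\tau))$. There are at most $2^c$ leaves, so $\ln(1/\Prob(\tau))$ exceeds $c+y$ with probability at most $\mathrm e^{-y}$. Hence $(\E D^2)^{1/2}\leqslant(c+\sqrt2)/2\leqslant2c$.

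Along the execution, $\rho_w$ is a martingale. So, given the execution up to a finite time $t_w$, the expectation of $(\rho_w(\tau)-1/2)^2$ is at least $1/16$. Whether $t_v\leqslant t_w$ is known at that time. Thus
$$
\Prob[t_v\leqslant t_w<\infty]\leqslant16\,\E\big[\one[v\in H]\,(\rho_w(\tau)-1/2)^2\big].
$$
Summing over all $v,w\in X$ gives $\E|H|^2\leqslant32\,\E[|H|D]$. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

Next we put weights on the inputs. Call $(X,F)$ {\DEF stable} if $X$ contains no edge of $F$. Let $\beta:=1/(50m)$. Give {\em every} pair $(X,F)$ a weight $\mu(X,F)$ proportional to $\beta^{|F|}(1-\beta)^{m^2-|F|}$, scaled so that the stable pairs have total weight $1$. This weight does not depend on $X$. If a stable pair $(Y,F)$ is drawn from $\mu$, then given $Y$, the pairs of $L\times R$ not contained in $Y$ belong to $F$ independently with probability $\beta$.

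Below, $v$ always lies in $L$ and $w$ in $R$. A triple $(X,F,vw)$ is {\DEF critical} if $vw\in F$, both $v$ and $w$ lie in $X$, and $(X-v,F)$ is stable. Its weight is $\mu(X,F)$. Deleting $v$ maps critical triples injectively to stable pairs with a marked edge. So their total weight is at most $\beta m^2\leqslant m$.

Consider the events $G_1(vw):=\{t_v<\infty\}$ and $G_2(vw):=\{t_w\leqslant t_v<\infty\}$. For $j=1,2$, let
\begin{align*}
\Phi_j&:=\sum_{(X,F,vw)\text{ critical}}\mu(X,F)\,\Prob_{X,F}[G_j(vw)],\\
\Psi_j&:=\sum_{(Y,F)\text{ stable}}\mu(Y,F)\sum_{v\in L\setminus Y}\ \sum_{w\in R\cap Y}\Prob_{Y+v,F}[G_j(vw)].
\end{align*}
Thus $\Phi_j$ is the part of $\Psi_j$ in which $vw\in F$. The next lemma limits how much of $\Psi_j$ Bob can concentrate on his own edges. Its proof uses a truncation that is standard in decoupling arguments~\cite{PG}.

\begin{lemma}\label{lem:steer}
For $j=1,2$ and every $\lambda>0$, we have $\Phi_j\leqslant\frac4\lambda\big(c+2\beta\mathrm e^\lambda\Psi_j\big)$.
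\end{lemma}
\begin{proof}
Fix $Y$, $v\in L\setminus Y$ and $w\in R\cap Y$, and let $X:=Y+v$. Heaviness refers to $X$. Call a node {\DEF live} if $v$ is heavy neither at this node nor at any of its ancestors. For a live node $\nu$ and every $F$,
\begin{equation}\label{eq:live}
\tfrac12\Prob_{X,F}(\nu)\leqslant\Prob_{Y,F}(\nu)\leqslant2\Prob_{X,F}(\nu).
\end{equation}
Call a child of a live node a {\DEF trigger} if $v$ is heavy at it and, in case $j=2$, the vertex $w$ is heavy at it or at one of its ancestors. The event $G_j(vw)$ occurs exactly when the execution visits a trigger, and it visits at most one. Bob's moves do not change $f$, so only Alice's nodes have triggers as children.

For a live node $\nu$ of Alice, let $q(\nu)$ be the sum of $f_{\nu'}(X)/f_\nu(X)$ over its children $\nu'$ that are triggers. Let $q(\nu):=0$ at all other nodes. Then $q(\nu)$ is the probability of moving from $\nu$ to a trigger on input $(X,F)$, and it does not depend on $F$. Define
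$$
q^*(\nu):=q(\nu)\prod_{\nu'\text{ proper ancestor of }\nu}(1-q(\nu')),\qquad
z(\tau):=\sum_{\nu}q^*(\nu)=1-\prod_\nu(1-q(\nu)),
$$
where the last sum and product run over the path to the leaf $\tau$. Note that $0\leqslant z\leqslant1$.

We have $\Prob_{X,F}[G_j(vw)]=\sum_\nu\Prob_{X,F}(\nu)q(\nu)$ and $\E_{X,F}\,z=\sum_\nu\Prob_{X,F}(\nu)q^*(\nu)$. Their difference is
$$
\sum_\nu\Prob_{X,F}(\nu)\,q(\nu)\Big(1-\prod_{\nu'\text{ proper ancestor of }\nu}(1-q(\nu'))\Big).
$$
This lies between $0$ and $\E_{X,F}\,z$. Indeed, $\Prob_{X,F}(\nu)q(\nu)$ is the probability of entering a trigger from $\nu$, these events are disjoint, and on each of them $z(\tau)$ is at least the corresponding bracket. Since $q^*$ vanishes outside the live nodes, \eqref{eq:live} now gives
\begin{equation}\label{eq:z}
\tfrac14\Prob_{X,F}[G_j(vw)]\leqslant\E_{Y,F}\,z\leqslant2\Prob_{X,F}[G_j(vw)].
\end{equation}

Write $z_{Y,\tau}(vw)$ for the number $z(\tau)$ just defined, and set it to $0$ for all other pairs in $L\times R$. For every leaf $\tau$, let
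$$
\Gamma_\tau:=\lambda\sum_{e\in F}z_{Y,\tau}(e)-\beta\mathrm e^\lambda\sum_{e\in L\times R}z_{Y,\tau}(e).
$$
Draw a stable pair $(Y,F)$ from $\mu$. Given $Y$, the relevant pairs lie in $F$ independently with probability $\beta$. Also, $\mathrm e^{\lambda z}-1\leqslant z\mathrm e^\lambda$ for $z\in[0,1]$. Hence $\E\exp(\Gamma_\tau)\leqslant1$ for each {\em fixed} leaf $\tau$. By Jensen's inequality,
$$
\E\max_\tau\Gamma_\tau\leqslant\ln\sum_\tau\E\exp(\Gamma_\tau)\leqslant c.
$$
On the other hand, let $\tau$ be the leaf actually reached on input $(Y,F)$. Then~\eqref{eq:z} gives $\E\,\Gamma_\tau\geqslant\lambda\Phi_j/4-2\beta\mathrm e^\lambda\Psi_j$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detect}]
We may assume that $c\leqslant m$. We apply Lemma~\ref{lem:steer} twice.

In the sum defining $\Psi_j$, either $(Y+v,F)$ is stable, or $(Y+v,F,vw')$ is critical for some $w'$. Separating these cases and using Lemma~\ref{lem:heavy}, we obtain $\Psi_1\leqslant m(64c+\Phi_1)$. Since $8\mathrm e\beta m<1/2$, Lemma~\ref{lem:steer} with $\lambda=1$ gives $\Phi_1\leqslant36c+\Phi_1/2$. Thus $\Phi_1\leqslant72c$.

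For $j=2$, the inner sum over $w$ is at most $\E_{Y+v,F}[\one[v\in H]\,|H|]$. We separate the same two cases. The stable pairs contribute at most $(64c)^2$. By the Cauchy--Schwarz inequality, the critical triples contribute at most $\sqrt{\Phi_1}\cdot\sqrt{m(64c)^2}$. So $\Psi_2=O(c\sqrt{cm})$. Take $\lambda:=\frac12\ln(2+m/c)$. Then $\beta\mathrm e^\lambda\Psi_2=O(c)$, and Lemma~\ref{lem:steer} gives
\begin{equation}\label{eq:phi2}
\Phi_2=O\big(c/\ln(2+m/c)\big).
\end{equation}
The same bound holds for the quantity $\Phi_2'$ obtained by exchanging the roles of $L$ and $R$.

It remains to bound $\Phi_2+\Phi_2'$ from below. Consider the triples $(X,F,vw)$ in which $vw$ is isolated in $F$ and is the only edge of $F$ inside $X$. They are critical in both senses. On such an input, the thinned protocol accepts with probability at least $p/4$. At an accepting leaf $\tau$ that it reaches, we have $f_\tau(X-v)=f_\tau(X-w)=0$, because a detector never accepts wrongly. So $t_v$ and $t_w$ are both finite. Therefore $\Phi_2+\Phi_2'$ is at least $p/4$ times the total weight of these triples.

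Each such triple corresponds to three stable pairs with the marked isolated edge $vw$, obtained by deleting $v$, $w$ or both from $X$. So their total weight is one third of the expected number of isolated edges in a random stable pair $(Y,F)$. The probability of $Y$ is proportional to $(1-\beta)^{|Y\cap L||Y\cap R|}$. Comparing $Y\cap L$ with its complement in $L$ shows that $|Y\cap L|\leqslant m/2$ with probability at least $1/2$. In that case there are at least $m^2/2$ pairs in $(L\setminus Y)\times R$. Each is an isolated edge with probability at least $\beta(1-2m\beta)\geqslant\beta/2$. We conclude that $\Phi_2+\Phi_2'=\Omega(pm)$.

With~\eqref{eq:phi2}, this gives $c=\Omega(mp\ln(2+m/c))$. If $m/c\geqslant\sqrt{2/p}$, this is the desired bound. Otherwise $c>m\sqrt{p/2}=\Omega(mp\lg(2/p))$.
\end{proof}

\subsection{The spanning tree polytope}

\begin{lemma}\label{lem:embed}
Let $m:=\lfloor(n-3)/2\rfloor$. There are maps $X\mapsto U$ and $M\mapsto T$ to the rows and columns of the slack matrix of $\TREE(n)$ such that $S(U,T)$ is the number of edges of $M$ inside $X$.
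\end{lemma}
\begin{proof}
View $L$ and $R$ as sets of vertices of $K^n$, and let $r,r'$ be two further vertices. In $T$, attach each matched vertex of $L$ to its mate, and every other vertex except $r$ to $r$. Let $U:=\{r,r'\}\cup(X\cap L)\cup(R\setminus X)$. Then $2\leqslant|U|\leqslant n-1$. A vertex of $U-r$ has its parent outside $U$ exactly when it is the end in $L$ of an edge of $M$ inside $X$. Now use~\eqref{eq:treeslack}.
\end{proof}

Take a protocol for $\TREE(n)$ with normalized variance at most $\sigma^2$. Add a last bit that tells whether the output is nonzero. By Lemma~\ref{lem:embed} and (F3), we get a $p$-detector with $p=1/(1+\sigma^2)$. Theorem~\ref{thm:detect}, (F2) and Proposition~\ref{prop:tree} then give our first main result.

\begin{theorem}\label{thm:tree}
For all $n\geqslant4$ and $\sigma\geqslant0$,
$$
c_\sigma(\TREE(n))=\Theta\Big(\lg n+\frac{n\lg(2+\sigma^2)}{1+\sigma^2}\Big).
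$$
In particular, $c_\sigma(\TREE(n))=O(\lg n)$ if and only if $\sigma^2=\Omega(n)$.
\end{theorem}

\subsection{Estimating the size of an intersection}

The next lemma is a mean-square version of known lower bounds. The case $t=1$ corresponds to unique disjointness~\cite{KS,Razborov}, the case $t=h$ to the gap Hamming problem~\cite{CR}, and the intermediate range to the sums of disjointness instances of Woodruff and Zhang~\cite{WZ}. We give a short proof of the form we need. It borrows the hidden coordinate of~\cite{Razborov,BJKS}, the conditioning in opposite orders of~\cite{BBCR}, and the idea of bounding from below the variance of an inner product on a rectangle~\cite{Vidick}.

\begin{lemma}\label{lem:mse}
Let $1\leqslant t\leqslant h$ be integers. Suppose that Alice and Bob hold $A,B\subseteq[h]$ and run a protocol of complexity $c\leqslant h/256$, ending at the leaf $\tau$. Let $\xi_A$ be a real function of $(\tau,A)$ and $\xi_B$ a real function of $(\tau,B)$. Then there is an input with $|A\cap B|\leqslant t$ on which
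$$
\E\big(\xi_A+\xi_B-|A\cap B|\big)^2\geqslant t/512.
$$
\end{lemma}
\begin{proof}
Let $m:=\lfloor(h/t+1)/2\rfloor$, so that $t(2m-1)\leqslant h\leqslant4tm$. Take $t$ disjoint blocks of size $2m-1$ in $[h]$. Independently and uniformly, write block $i$ as the union of two $m$-sets $P_i$ and $Q_i$. They share one element $j_i$. Let $D$ denote all these choices. Given $D$, let $A_i\subseteq P_i$ and $B_i\subseteq Q_i$ be independent uniform subsets, and let $A:=\bigcup_iA_i$ and $B:=\bigcup_iB_i$. With $a_i:=\one[j_i\in A]$ and $b_i:=\one[j_i\in B]$, we have $|A\cap B|=\sum_ia_ib_i\leqslant t$.

Condition on $(\tau,D)$. By (F1), $A$ and $B$ are then independent. Define
$$
x_i:=a_i-\E[a_i\mid a_{<i},\tau,D],\qquad y_i:=b_i-\E[b_i\mid b_{>i},\tau,D],
$$
and let $u_i:=\E[x_i^2\mid\tau,D]$ and $v_i:=\E[y_i^2\mid\tau,D]$. Both are at most $1/4$. The products $x_iy_i$ are pairwise orthogonal, have squared norms $u_iv_i$, and are orthogonal to $\xi_A$ and $\xi_B$. Moreover, $x_i$ is orthogonal to $a_k$ for $k<i$, and $y_i$ is orthogonal to $b_k$ for $k>i$. So the inner product of $x_iy_i$ with $\sum_ka_kb_k$ is $u_iv_i$. Bessel's inequality yields
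\begin{equation}\label{eq:bessel}
\E\big[(\xi_A+\xi_B-|A\cap B|)^2\mid\tau,D\big]\geqslant\sum_iu_iv_i.
\end{equation}

We now show that $u_i$ and $v_i$ are often large. Let $I_i:=I(A_i;\tau\mid A_{<i},B,D)$ and $I_i':=I(B_i;\tau\mid B_{>i},A,D)$. By the chain rule, $\sum_iI_i\leqslant c$ and $\sum_iI_i'\leqslant c$. The number $1/4-u_i$ is the conditional mean of $(\E[a_i\mid a_{<i},\tau,D]-1/2)^2$ given $(\tau,D)$. By Jensen's inequality, the independence of $A$ and $B$ given $(\tau,D)$, and Pinsker's inequality,
\begin{align*}
\E[1/4-u_i\mid b_i=0]&\leqslant\E\big[(\E[a_i\mid A_{<i},B,\tau,D]-1/2)^2\mid b_i=0\big]\\
&\leqslant\tfrac12I(a_i;\tau\mid A_{<i},B,D,b_i=0).
\end{align*}
Condition on $b_i=0$, on $P_i$, and on the part of $D$ in the other blocks. Then $j_i$ is uniform in $P_i$ and independent of $(A,B,\tau)$. Since the $m$ bits of $A_i$ are independent, the last mutual information is at most
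$$
\frac1m\,I(A_i;\tau\mid A_{<i},B,D,b_i=0)\leqslant\frac{2I_i}m.
$$
Markov's inequality gives $\Prob[u_i<1/8,\,b_i=0]\leqslant4I_i/m$. Symmetrically, $\Prob[v_i<1/8,\,a_i=0]\leqslant4I_i'/m$. As $\Prob[a_i=b_i=0]=1/4$ and $c\leqslant tm/64$, we get
$$
\sum_i\Prob[u_i\geqslant1/8,\ v_i\geqslant1/8]\geqslant\frac t4-\frac{8c}m\geqslant\frac t8.
$$
So the right-hand side of~\eqref{eq:bessel} has expectation at least $t/512$.
\end{proof}

This leads to a criterion that applies even to matrices without zeros.

\begin{theorem}\label{thm:estimate}
Let $S$ be a nonnegative matrix and let $1\leqslant t\leqslant h$ be integers. Suppose that to all $A,B\subseteq[h]$ we can assign a row $x(A)$ and a column $y(B)$ such that
$$
S(x(A),y(B))=\kappa\,|A\cap B|+\phi(A)+\psi(B),
$$
for some $\kappa\neq0$ and some real functions $\phi$ and $\psi$. Suppose also that this entry is at most $4|\kappa|t$ whenever $|A\cap B|\leqslant t$. Then $c_\sigma(S)=\Omega(h/(1+\sigma^2t))$.
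\end{theorem}
\begin{proof}
Run an optimal protocol $N:=\lfloor2^{13}\sigma^2t\rfloor+1$ times independently. Average the outputs, subtract $\phi(A)+\psi(B)$, and divide by $\kappa$. Each output is known to one player, so the result has the form $\xi_A+\xi_B$. Its mean is $|A\cap B|$. When $|A\cap B|\leqslant t$, its variance is at most $16\sigma^2t^2/N<t/512$. By Lemma~\ref{lem:mse}, we must have $Nc_\sigma(S)>h/256$.
\end{proof}

\subsection{The permutahedron and the parity polytope}

\begin{lemma}\label{lem:permlb}
For every integer $t$ with $1\leqslant t\leqslant n/16$, we have $c_\sigma(\PERM(n))=\Omega(\sqrt{nt}/(1+\sigma^2t))$.
\end{lemma}
\begin{proof}
Let $h:=\lfloor\sqrt{nt}\rfloor$ and $\kappa:=\lfloor n/2\rfloor$. Then $t\leqslant h$ and $2h\leqslant\kappa$. To $A\subseteq[h]$ assign the set
$$
U:=\{2i:i\in A\}\cup\{2i-1:i\in[h]\setminus A\}.
$$
To $B\subseteq[h]$ assign the permutation $\pi$ that exchanges $2i$ and $2i+\kappa$ for each $i\in B$ and fixes everything else. Then
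$$
S(U,\pi)=\kappa\,|A\cap B|+|A|+\binom h2.
$$
If $|A\cap B|\leqslant t$, this is at most $\kappa t+h^2\leqslant4\kappa t$. Hence Theorem~\ref{thm:estimate} applies.
\end{proof}

Choose $t=1$ when $\sigma\geqslant1$, and $t=\lfloor\min\{\sigma^{-2},n/16\}\rfloor$ otherwise. Together with (F2) and Proposition~\ref{prop:perm}, this gives our second main result.

\begin{theorem}\label{thm:perm}
For all $n\geqslant4$ and $\sigma\geqslant0$, the slack matrix of Section~\ref{sec:polytopes} satisfies
$$
c_\sigma(\PERM(n))=\Theta\Big(\lg n+\min\Big\{n,\frac{\sqrt n}\sigma,\frac{\sqrt n}{\sigma^2}\Big\}\Big).
$$
In particular, $c_\sigma(\PERM(n))=O(\lg n)$ if and only if $\sigma^2=\Omega(\sqrt n/\lg n)$.
\end{theorem}

For the parity polytope, take $t=h=n-2$. Alice adds $n-1$ to $A$ if necessary to obtain an odd set $U$. Bob adds $n$ to $B$ if necessary to obtain an even set $Y$. The slack is $-2|A\cap B|+|U|+|Y|-1$, which is less than $n$. Theorem~\ref{thm:estimate} and Proposition~\ref{prop:parity} give the following.

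\begin{cor}\label{cor:parity}
We have $c_\sigma(\PAR(n))=\Omega(\min\{n,\sigma^{-2}\})$. Thus $c_0(\PAR(n))=\Theta(n)$, whereas for each fixed $\sigma>0$ the complexity is logarithmic in $n$.
\end{cor}

\section{Concluding remarks}

The protocol that~\cite{FFGT} extracts from a nonnegative factorization is {\DEF one-way}: only Alice speaks, and Bob produces the output. So interaction is useless when only complexity matters. This changes once variance is taken into account.

\begin{theorem}
The least complexity of a one-way protocol for $\TREE(n)$ with normalized variance at most $\sigma^2$ is $\Theta(\lg n+n/(1+\sigma))$.
\end{theorem}
\begin{proof}
Split the vertices evenly into $b:=\min\{n,\lfloor\sqrt{1+\sigma^2}\rfloor\}$ blocks. Alice sends a root $r\in U$, two independent uniformly random blocks $W$ and $W'$, and the restriction of $U$ to them. Bob outputs $b^2$ times the number of vertices in $(U\cap W)-r$ whose parent lies in $W'\setminus U$. As in Section~\ref{sec:treeprotocol}, the mean is the slack and the normalized variance is at most $b^2-1$.

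Conversely, take a one-way protocol of complexity $c$. Apply Lemma~\ref{lem:embed} and the thinning of Section~\ref{sec:detect}, with $X=L\cup R$. The law of $H$ does not depend on Bob's input, and the proof of Lemma~\ref{lem:heavy} applies unchanged. When Bob holds the single edge $vw$, his output is nonzero with probability at least $1/(4+4\sigma^2)$, and then $v,w\in H$. Summing over all pairs $vw$ gives $m^2/(4+4\sigma^2)\leqslant\E|H|^2\leqslant(64c)^2$. Together with (F2), this is the lower bound.
\end{proof}

Hence one-way protocols of logarithmic complexity need variance of order $n^2/\lg^2n$, against $n$ when Bob may answer. A similar quadratic effect is known for the Boolean hidden matching problem~\cite{GKKRW}.

Our theorems determine complexity up to a constant factor, and so do not distinguish between different polynomial sizes. In particular, we do not know the least variance of a protocol for the permutahedron with only $O(n\lg n)$ leaves. More generally, does every $d$-dimensional $0/1$-polytope $P$ have a protocol with complexity polynomial in $\lg\xc(P)$ and normalized variance polynomial in $d$?

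\end{document}
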